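\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}

\begin{document}

\title{Saddle Points That Trap Simplified Direct Search\\ Under Every Polling Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The simplified direct search (SDS) method of Kone\v{c}n\'y and Richt\'arik drives the gradient of a smooth function to zero, no matter which successful direction is selected at each step. We ask whether this freedom, together with a random starting point, can keep the method away from saddle points. It cannot. We construct a set of directions in $\R^7$ and a quadratic with a nondegenerate saddle such that, from an open set of starting points, \emph{every} run converges to the saddle. This covers all deterministic and randomized polling rules, even those that know the function. It persists under small $C^2$ perturbations and if the stepsize may be doubled after a success.

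For the coordinate directions we obtain convergence to strict saddles under every polling rule in $\R^{17}$. For the two standard polling rules we obtain a nondegenerate saddle in $\R^8$ whose basin contains any prescribed bounded set. In the plane, by contrast, coordinate search with these two rules avoids nondegenerate saddles from almost every starting point.
\end{abstract}

\section{Introduction}

Suppose that we wish to solve
\[\min_{x\in\R^n} f(x)\]
using function values only, where $f$ is bounded below and has an $L$-Lipschitz gradient. Simplified direct search (SDS) \cite{KR} fixes a positive spanning set $D$ of unit vectors and a forcing constant $c>0$. It moves from $x$ to $x+\alpha d$, $d\in D$, for as long as some such move lowers $f$ by at least $c\alpha^2$, and then halves $\alpha$. The points $x_k$ at which the halvings occur satisfy
\begin{equation}\label{eq:grad}
\|\nabla f(x_k)\|\le \frac{(L/2+c)\,\alpha_0}{\mu\,2^k},\qquad k\ge1,
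\end{equation}
where $\mu$ is the cosine measure of $D$ \cite[Theorem 11]{KR}.

Bound \eqref{eq:grad} does not distinguish minimizers from saddles. We call a critical point a \emph{strict saddle} if the Hessian there has a negative eigenvalue, and a \emph{nondegenerate saddle} if this Hessian is also nonsingular. For gradient descent and cyclic coordinate descent with a small constant stepsize, a random start settles the matter: only a null set of starting points leads to a strict saddle \cite{Lee}.

\subsection{The freedom left in the method}

SDS does not say which direction to take when several are successful, and \eqref{eq:grad} holds for any choice. We call a way of choosing a \emph{polling rule}. Two are described in \cite{KR}:
\begin{itemize}
\item the \emph{first-success rule} takes the first successful direction in a fixed ordering of $D$;
\item the \emph{best-success rule} takes a direction with the largest decrease.
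\end{itemize}
One could also poll cyclically, shuffle $D$ at every step, or rank the directions by a model of $f$ that includes its negative curvature. This suggests the following question.
\begin{quote}
Is there a polling rule, however elaborate, with which SDS avoids saddle points from almost every starting point?
\end{quote}
There is reason to expect one. The iterates lie in a countable set translated by $x_0$, so SDS never collapses a set of positive measure onto a null set in finitely many steps. Moreover, once $f$ drops below its value at a saddle, that saddle is left for good. Nevertheless, the answer is no.

\subsection{Outline}

Section~\ref{sec:contrib} summarizes the results and related work, and Section~\ref{sec:method} sets up the notation. In Section~\ref{sec:all} we build a saddle that traps every polling rule. Section~\ref{sec:compass} gives a nondegenerate trap for the coordinate directions, and Section~\ref{sec:avoid} identifies saddles that are avoided. We conclude in Section~\ref{sec:concl}.

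\section{Contributions}\label{sec:contrib}

We write $D_+=\{\pm e_1,\dots,\pm e_n\}$ and refer to SDS with $D=D_+$ as \emph{compass search}. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering\small
\begin{tabular}{|c|c|c|c|c|c|}
\hline
Directions & $n$ & Polling rule & Saddle & Starts attracted & Result\\
\hline
34 unit vectors & 7 & every rule & nondegenerate & an open set & Thm \ref{thm:all}\\
$D_+$ & 17 & every rule & strict, not isolated & an open set & Cor \ref{cor:lift}\\
$D_+$ & 8 & first or best & nondegenerate & any given bounded set & Thm \ref{thm:compass}\\
$D_+$ & $\le2$ & first or best & any nondegenerate & a null set & Thm \ref{thm:avoid}\\
\hline
\end{tabular}
\caption{Convergence of SDS to saddle points.}\label{tab}
\end{table}

\textbf{1. No polling rule suffices.} In our main example there is no escaping run at all. Hence no way of ordering the poll can give a second-order guarantee. The example also covers direct search that doubles the stepsize after successes.

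\textbf{2. The traps are stable.} The examples are quadratics. In the two nondegenerate ones, the same behavior occurs for every function with a nearby Hessian. Choosing the objective generically therefore does not help either.

\textbf{3. A positive result.} Compass search with either standard rule avoids nondegenerate saddles in the plane, and in any dimension when the mixed second derivatives are negative.

\textbf{4. Wider context.} The closest earlier results are those of Audet \cite{Audet} and Abramson \cite{Abramson}, whose examples show that particular runs of pattern search can converge to points violating the second-order conditions. Second-order guarantees have been obtained by enlarging or adapting the set of directions \cite{AA,AFS,GRV}, or by sampling directions from a sphere \cite{LOS}. We know of no earlier proof that a saddle can attract direct search from a set of positive measure, even for a single polling rule.

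For derivative-based methods, saddle avoidance extends from \cite{Lee} to a randomized coordinate method \cite{CLL} and to a backtracking method whose stepsize eventually stabilizes \cite{MB}. Gradient descent can fail at an exceptional stepsize that collapses an open set \cite[Remark 6]{MB}, and a failure for a nonsmooth problem without strict complementarity appears in \cite[Proposition 7.3]{Sparse}. Neither mechanism is present here.

The idea of making every improving path carry out a prescribed computation comes from the complexity theory of local search \cite{SY}. The thresholds in Section~\ref{sec:compass} imitate dry friction, and the comparison argument in Section~\ref{sec:avoid} is a version of Middleton's no-passing rule \cite{Middleton}.

\section{SDS near a critical point}\label{sec:method}

\subsection{The method}

A direction $d\in D$ is \emph{successful} at $(x,\alpha)$ if $f(x+\alpha d)\le f(x)-c\alpha^2$. For $k\ge1$, \emph{phase} $k$ starts at $x_{k-1}$ with stepsize $\alpha_k=2^{-k}\alpha_0$, and takes successful steps until none is left. Its last point is $x_k$ and its number of steps is $l_k$. A \emph{run} is any sequence of steps consistent with this description.

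\subsection{The method in rescaled variables}

Let $x_*$ be a critical point and put $z=(x-x_*)/\alpha$. A step replaces $z$ by $z+d$, and halving the stepsize replaces $z$ by $2z$. To prove convergence to $x_*$ it is enough to keep $z$ bounded while $\alpha\to0$. For a quadratic $f$, success depends on $z$ alone. The following lemma extends this to nearby functions.

\begin{lem}\label{lem:pert}
Suppose that $\nabla f(x_*)=0$ and $\|\nabla^2f-H\|\le\eta$ on a ball centered at $x_*$ that contains $x$ and $x+\alpha d$, where $\|d\|=1$. Let $Q_H(z)=\frac12 z^\top Hz$. Then
\[\left|\frac{f(x)-f(x+\alpha d)}{\alpha^2}-\big(Q_H(z)-Q_H(z+d)\big)\right|\le\eta(\|z\|+1).\]
\end{lem}
\begin{proof}
On the ball, the gradient of $y\mapsto f(y)-Q_H(y-x_*)$ has norm at most $\eta\|y-x_*\|$. Integrate along the step.
\end{proof}

\begin{defn}\label{def:trap}
Fix $c$ and $D$. A symmetric matrix $H$ \emph{traps} a class of runs \emph{from} $U\subset\R^n$ if there are $\eta,\Lambda>0$ with the following property. Whenever $f\in C^2$, $\nabla f(x_*)=0$, and $\|\nabla^2f(x)-H\|\le\eta$ for $\|x-x_*\|\le\Lambda\alpha_0$, every run in the class with $x_0\in x_*+\alpha_0U$ converges to $x_*$.
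\end{defn}

This applies to $f=Q_H$ for every $\alpha_0$, and to any $C^2$ function with $\nabla f(x_*)=0$ and $\|\nabla^2f(x_*)-H\|<\eta$ for all small $\alpha_0$. Outside the ball $f$ is unrestricted. It can therefore be coercive with a Lipschitz gradient, and $f(x_*)-\inf f$ can be arbitrarily large.

\section{A trap for every polling rule}\label{sec:all}

We arrange for $z$ to return again and again to the vicinity of one point, at which five directions are on the verge of success. Each of them tests one coordinate of the deviation from that point. After a successful test, the only way to finish the phase is to take a step that reduces this coordinate. Two additional variables supply the decrease in $f$ that pays for the corrections.

\subsection{The skeleton}

On $\R^5$ let $[y,y']=y_1y_1'+\dots+y_4y_4'-y_5y_5'$. Consider the affinely independent vectors
\[v_1=(3,4,0,0),\ \ v_2=(0,3,4,0),\ \ v_3=(4,0,3,0),\ \ v_4=(4,-3,0,0),\ \ v_5=(1,-3,4,1).\]
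The products $[(0,v_i),(0,v_j)]$ equal $25$ for $i=j$ and lie between $-9$ and $16$ for $i\ne j$. Define
\[a=(13,0),\quad a_i=(-12,v_i),\quad b_i=(1,v_i),\qquad d_i=(-25,v_i),\quad r_i=(9,-4v_i).\]
Then $d_1,\dots,d_5$ is a basis of $\R^5$, and
\[a+d_i=a_i,\qquad 2a+d_i=b_i,\qquad 4b_i+r_i=a.\]
A step $\pm w$ from $y$ lowers $\frac12[y,y]$ by $\mp[y,w]-\frac12[w,w]$. We have $\frac12[d_i,d_i]=325$ and $\frac12[r_i,r_i]=240.5$. The other products are as follows, where $j\neq i$.
\begin{center}\small
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$y$ & $a$ & $2a$ & $a_i$ & $a_j$ & $4b_i$ & $4b_j$\\
\hline
$[y,d_i]$ & $-325$ & $-650$ & $325$ & $291$ to $316$ & $0$ & $-136$ to $-36$\\
$[y,r_i]$ & $117$ & $234$ & $-208$ & $-172$ to $-72$ & $-364$ & $-220$ to $180$\\
\hline
\end{tabular}
\end{center}
The \emph{skeleton} consists of the points $2a$, $a_i$, $4b_i$ multiplied by $1,\frac12,\frac14,\dots$. The table gives the following.

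\begin{lem}\label{lem:skel}
Every step $\pm d_i$ or $\pm r_i$ from a skeleton point raises $\frac12[y,y]$ by more than $6$, with four exceptions. The steps $2a\to b_i$ and $4b_i\to a$ lower it by more than $100$, and the steps $a\to a_i$ and $a_i\to a$ leave it unchanged.
\end{lem}

\subsection{The function and the directions}

We will fix a large constant $K$ and then a sufficiently small $\eps>0$. On $\R^7=\R^5\times\R^2$ put
\[Q(y,\beta)=\tfrac12[y,y]+\tfrac12\eps^2(\beta_1^2+\beta_2^2).\]
This form is nondegenerate and has one negative eigenvalue. Let $d_1^*,\dots,d_5^*$ be the basis dual to $d_1,\dots,d_5$ with respect to $[\cdot,\cdot]$, and let $g_i=\eps d_i^*-d_i$. Write $p(w)=(1-10^{-4}\|w\|^2)^{1/2}$, which lies in $(\frac12,1]$ for $w=d_i,r_i,g_i$. The set $D$ consists of the following $17$ vectors and their negatives:
\begin{align*}
&\text{tests:}&&S_i=(d_i,\,p(d_i),\,0),
&&\text{corrections:}&&C_i=(g_i,\,-Kp(g_i),\,-Kp(g_i)),\\
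&\text{resets:}&&R_i=(r_i,\,p(r_i),\,0),
&&\text{drains:}&&B_1=(0,-1,0),\quad B_2=(0,0,-1).
\end{align*}
It is symmetric and spans $\R^7$, so it is a positive spanning set. All its elements have length one in the Euclidean norm whose square is
\[10^{-4}\|y\|^2+\Big(1-\frac1{4K^2}\Big)(\beta_1-\beta_2)^2+\frac1{4K^2}(\beta_1+\beta_2)^2 .\]
A linear change of variables, applied to both the function and $D$, turns this into the standard norm without affecting the runs.

\subsection{Key lemma}

The \emph{gain} of $d$ at $z$ is $Q(z)-Q(z+d)$. We allow three operations on $z$:
\begin{itemize}
\item a \emph{step} $z\to z+d$, if $d\in D$ has gain greater than $\eps$;
\item a \emph{failure} $z\to2z$, if all gains are less than $3\eps$;
\item an \emph{expansion} $z\to z/2$, which corresponds to doubling the stepsize.
\end{itemize}
For $z=(\theta s+\xi,\beta)$, where $\theta s$ is a skeleton point, write
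\[\sigma_j=-[\xi,d_j],\qquad \phi_l=\eps^2\beta_l,\qquad \chi_l=\phi_l-K\eps\sum_{j=1}^5\sigma_j .\]
The $\sigma_j$ are coordinates of the deviation $\xi$. Let $\mathcal I$ be the set of $z$ with $Q(z)<400$ and $\chi_1,\chi_2>\theta\eps/8$ that have one of the following types. Here $\theta$ is an integer power of two and the bounds on $\sigma_j$ hold for all $j$.
\begin{center}
\begin{tabular}{llll}
(I) & $s=a$, & $\theta\le1$, & $0<\sigma_j<68\theta\eps$;\\
(II) & $s=a_i$, & $\theta\le1$, & $0<\sigma_j<68\theta\eps$ and $\sigma_i>\max\{\theta\eps,\,p(d_i)\phi_1\}$;\\
(III) & $s=a$, & $\theta=2$, & $0<\sigma_j<16\eps$;\\
(IV) & $s=b_i$, & $\theta\le4$, & $0<\sigma_j<17\theta\eps$.
\end{tabular}
\end{center}

\begin{lem}\label{lem:inv}
For suitable $K$ and $\eps$, the set $\mathcal I$ is bounded, $Q>0$ on it, and it is invariant under all three operations.
\end{lem}

\begin{proof}
On $\mathcal I$ we have $\xi=O(\theta\eps)$, so $[y,y]>0$ and $Q>0$. The conditions $Q<400$ and $\chi_l>0$ then give $0<\phi_l<30\eps$. Thus $\mathcal I$ is bounded. The gains of $\pm S_i,\pm C_i,\pm R_i$ differ by $O(\eps)$ from the decreases of $\frac12[y,y]$ along $\pm d_i,\mp d_i,\pm r_i$ at the skeleton point. Hence only drains and the exceptional steps of Lemma~\ref{lem:skel} need to be examined.

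\emph{Drains.} The gain of $-B_l$ is negative and that of $B_l$ is $\phi_l-\eps^2/2$. After a step $B_l$ we have $\chi_l>\eps-O(\eps^2)>\theta\eps/8$. The other conditions are preserved.

\emph{Steps from $a_i$.} Here $z$ has type (II) and $\theta=1$. The gain of $-S_i$ is less than $-\sigma_i+p(d_i)\phi_1<0$. The variables $y$ contribute at most $K_0\eps$ in absolute value to the gain of $C_i$ here, and to the gain of $-C_i$ at type (I) with $\theta=1$. The constant $K_0$ does not depend on $K$, and we fix $K=8(K_0+4)$. Since $\phi_1+\phi_2>\eps/4$, the gain of $C_i$ is at least
\[-K_0\eps+K\eps/8-K^2\eps^2>3\eps .\]
So no failure occurs here. The step $C_i$ leads to $a$ and changes only $\sigma_i$ among the $\sigma_j$, lowering it by $\eps$. It lowers each $\phi_l$ by at most $K\eps^2$, so $\chi_l$ does not decrease. The result has type (I).

\emph{Steps from $a$.} Here $z$ has type (I) and $\theta=1$. The gain of $-C_i$ is at most $K_0\eps-K\eps/8<0$. With $p=p(d_i)$, the gain of $S_i$ is
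\begin{equation}\label{eq:test}
\sigma_i-p\phi_1-p^2\eps^2/2 .
\end{equation}
This step keeps $\xi$ and raises $\phi_1$ by $p\eps^2$. If \eqref{eq:test} exceeds $\eps$, the result therefore has type (II).

\emph{Steps from $2a$.} No failure occurs here. The available steps $S_i$ and $-C_i$ lead to $b_i$. They raise $\sigma_i$ by $0$ and $\eps$ respectively, and lower $\chi_l$ by at most $K\eps^2$. As $\theta$ drops from $2$ to $1$, the result has type (IV).

\emph{Steps from $4b_i$.} No failure occurs here. The step $R_i$ leads to $a$, keeps $\xi$, and does not lower $\chi_l$. The result has type (I).

\emph{Expansions and failures.} Apart from $Q<400$, the inequalities defining $\mathcal I$ scale with $\theta$. An expansion turns type (III) into type (I) and preserves the other types. A failure preserves the type, unless $z$ has type (I) with $\theta=1$. At any failure $\phi_l<3\eps+\eps^2/2$. In the remaining case \eqref{eq:test} thus gives $\sigma_j<8\eps$ for all $j$, and $2z$ has type (III).

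Finally, steps and expansions decrease $Q$. After a failure $\phi_l<7\eps$, so
$Q\le\frac12[2a,2a]+O(\eps)+49<400$.
\end{proof}

\subsection{Main result}

\begin{theorem}[Every polling rule]\label{thm:all}
Let $c>0$. There are a positive spanning set $D$ of $34$ unit vectors in $\R^7$, a nonsingular symmetric matrix $H$ with one negative eigenvalue, and a nonempty open set $U$ such that $H$ traps all runs of SDS from $U$. This remains true if a run may double the stepsize after any successful step.
\end{theorem}

\begin{proof}
Define $H$ by $Q_H=\frac{c}{2\eps}Q$. For $f=Q_H$, success means a gain of at least $2\eps$. By Lemma~\ref{lem:pert}, we can choose $\eta$ so that for $z\in\mathcal I$ successful directions have gain above $\eps$ and unsuccessful ones have gain below $3\eps$, provided the polled points lie in the ball of Definition~\ref{def:trap}.

Let $U\subset\mathcal I$ consist of the points of type (I) with $\theta=1$, $0<\sigma_j<\eps$ and $\eps/2<\phi_l<\eps$. All gains on $U$ are below $\eps$, so the initial halving of SDS is a failure. By Lemma~\ref{lem:inv}, $z$ stays in $\mathcal I$.

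The quantity $Q(x-x_*)=\alpha^2Q(z)$ is positive, is initially below $400\alpha_0^2$, and drops by more than $\eps\alpha^2$ at each step. Hence the squared stepsizes of all steps sum to at most $400\alpha_0^2/\eps$. In particular $\alpha\le40\alpha_0/\sqrt\eps$ throughout, so by induction all polled points lie in the ball if $\Lambda$ is large enough. Since the stepsize increases only after a step, we also get $\alpha\to0$. Therefore $x-x_*=\alpha z\to0$.
\end{proof}

\begin{cor}[Compass search, every polling rule]\label{cor:lift}
Let $c,\alpha_0>0$. There are a quadratic on $\R^{17}$ and a nonempty open set of starting points from which every run of compass search converges to a strict saddle. Stepsize doubling may again be allowed.
\end{cor}

\begin{proof}
Let the columns of $P\in\R^{7\times17}$ contain one vector from each pair $\pm d\in D$, and put $f(x)=Q_H(Px)$. Multiplication by $P$ maps runs of compass search on $f$ to runs of SDS on $Q_H$. Start in $P^{-1}(\alpha_0U)$, which is open and nonempty because $P$ is onto.

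Before any step we have $\eps\alpha^2<Q(Px)<400\alpha^2$, and the step multiplies $Q(Px)$ by at most $1-\eps/400$. The step lengths are thus summable, and the run converges to a point of $\ker P$. Every such point is critical, and the Hessian $P^\top HP$ has a negative eigenvalue.
\end{proof}

Two comments are in order.
\begin{itemize}
\item The starting points are unsuccessful at stepsize $\alpha_0$. They satisfy the initialization assumption of \cite{KR}, and its bootstrapping and stepsize initializations leave them unchanged.
\item The trapped runs of SDS have $l_k=O(1)$ and $\|x_k-x_*\|=O(2^{-k})$. These are the orders that \cite{KR} proves for strongly convex functions, so the speed of convergence gives no warning.
\end{itemize}

\section{A nondegenerate trap for compass search}\label{sec:compass}

The Hessian in Corollary~\ref{cor:lift} is singular. For the two standard rules, a different construction removes this defect and gives a large basin. The notation of this section is independent of Section~\ref{sec:all}.

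\subsection{The function}

Fix a positive integer $\rho$ and set
\[T=10^4\rho,\qquad h=1/T,\qquad T'=T+h/2,\qquad \Theta=4T-2,\qquad A=6T-\tfrac{15}8 .\]
Let $\delta>0$ be small, $M=1/\delta$, and $s_j=h\delta^{2(j-1)}$. The symbols $O(\cdot)$ and $o(1)$ refer to $\delta\to0$ with $T$ fixed, uniformly over all runs.

We use the variables
\[w=(p,q,\bar q,u,a,\bar a,b,\bar b)=Sz,\qquad S=\operatorname{diag}(s_1,\dots,s_8).\]
The $j$th variable thus moves in steps of $s_j$. The words ``earlier'' and ``later'', applied to variables, refer to this order. Define
\begin{gather*}
V=\tfrac12p^2+2pq+\tfrac12q^2+a(\tfrac14p-Aq)+Tb(2q-p)+\tfrac M2(a^2+b^2),\\
m=Tp-q+Aa-u,\qquad m_q=\frac{q-\bar q}{s_2},\qquad m_a=\frac{a-\bar a}{s_5},\qquad m_b=\frac{b-\bar b}{s_7},\\
Q=V+m^2+\Theta s_2m_q^2+Ms_5m_a^2+Ms_7m_b^2 .
\end{gather*}
We call $m,m_q,m_a,m_b$ the \emph{mismatches} of $p,q,a,b$, and $u,\bar q,\bar a,\bar b$ their \emph{partners}. Minimizing $V$ over $a,b$ leaves a form in $(p,q)$ with Hessian $\left(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\right)+O(\delta)$. So $Q$ is nondegenerate and has one negative eigenvalue.

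In each phase, first $a$ and then $b$ will travel from $-2$ to $-1$. The motion of $b$ triggers a step of $p$, at a moment that depends on the error in $q$. The resulting mismatch pushes $q$ by just the amount that cancels this error.

The forces on $p$ and $q$ are
\[G=-\partial_pV=-p-2q-\tfrac14a+Tb,\qquad F=-\partial_qV=-2p-q+Aa-2Tb .\]
The \emph{slopes} $\psi_j^\pm=(Q(w)-Q(w\pm s_je_j))/s_j$ are
\begin{equation}\label{eq:slopes}
\begin{aligned}
\psi_p^\pm&=\pm(G-2Tm)-T', & \psi_u^\pm&=\pm2m-s_4,\\
\psi_q^\pm&=\pm(F+2m-2\Theta m_q)-\Theta-\tfrac32s_2,\quad & \psi_{\bar q}^\pm&=\Theta(\pm2m_q-\delta^2),\\
\psi_a^\pm&=M\big(\pm(-a-2m_a)-1+O(\delta)\big), & \psi_{\bar a}^\pm&=M(\pm2m_a-\delta^2),
\end{aligned}
\end{equation}
and likewise for $b,\bar b$. The $O(\delta)$ is valid when $p,q,m$ are $O(1)$. This holds on the compact set
\[\mathcal B:\quad 0\le G\le3T,\quad -3T\le F\le5T,\quad -1\le m\le3,\quad |a|,|b|,|m_q|,|m_a|,|m_b|\le3 .\]
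The trap will be the open set
\[\mathcal T:\quad |G-T|,|F|<\tfrac1{100},\qquad |a+1|,|b+1|<\sqrt\delta,\qquad |m|,|m_q|,|m_a|,|m_b|<\delta .\]

\subsection{Analysis of one phase}

We study phases with three properties, which are verified for both rules in Theorem~\ref{thm:compass}.
\begin{itemize}
\item[(R1)] Every step has positive slope.
\item[(R2)] When a variable moves from a point of $\mathcal B$, all earlier variables have $\psi^+\le O(\delta)$.
\item[(R3)] When the phase ends, all slopes are less than $\delta$.
\end{itemize}
By (R1), a partner moves only so as to shrink its mismatch, and overshoots zero by at most $\delta^2$. Also by (R1), a phase confined to a bounded set is finite.

\begin{lem}\label{lem:basic}
Consider a phase starting in $2\mathcal T$, up to its first exit from $\mathcal B$.
\begin{itemize}
\item[(i)] When $u$ or a later variable moves, $m_q\le o(1)$ and $F+2m\le\Theta+o(1)$. When $a$ or a later variable moves, also $m\le o(1)$ and $G\le T'+o(1)$. When $b$ or $\bar b$ moves, also $a\ge-1-O(\delta)$. At the end of the phase all of this holds, and $b\ge-1-O(\delta)$.
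\item[(ii)] Each of $a,b$ stays below $-1+O(\delta)$ and within $o(1)$ of a nondecreasing sequence.
\item[(iii)] The variables $p,q$ never decrease. A step of $p$ requires $G-2Tm>T'$, and a step of $q$ requires $F+2m>\Theta-o(1)$.
\item[(iv)] While $p$ is fixed, $m$ can increase only to a value at most $o(1)$. If $m\ge-o(1)$ at the start of a stretch in which $Tp-q+Aa$ never drops by more than $o(1)$, then $m\ge-o(1)$ throughout the stretch.
\end{itemize}
\end{lem}

\begin{proof}
(i) Combine (R2) or (R3) with \eqref{eq:slopes}, bounding each mismatch by the slope of the partner.

(ii) The partner $\bar a$ exceeds the running maximum of $a$ by at most $2\delta s_5$. A step that raises this maximum thus has $m_a\ge-2\delta$, and (R1) gives $a<-1+O(\delta)$. A downward step of $a$ then requires $m_a>1-O(\delta)$, so $m_a\ge-O(\delta)$ at all times. An upward step leaves $m_a\le2+O(\delta)$.

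Now consider the point of the lattice of $a$ nearest to $\bar a$. It is within $3s_5$ of $a$. It never decreases, since $\bar a$ moves down only when $-O(\delta)\le m_a<0$, and then this point is $a$ both before and after the move. The same argument applies to $b$.

(iii) We show by induction that $\psi_p^-,\psi_q^-<0$. On $\mathcal B$ the first holds with a fixed margin whenever $m\le o(1)$, and the second whenever $m_q\le o(1)$. In particular both hold initially.

After an upward step of $p$ we have $\psi_p^-<0$ by (R1). Upward steps of $q$ and $u$ lower $\psi_p^-$, steps of $\bar q$ do not affect it, and all remaining steps leave $m\le o(1)$. Similarly, $\psi_q^-<0$ after an upward step of $q$. Upward steps of $p$ and $\bar q$ lower $\psi_q^-$, and all remaining steps leave $m_q\le o(1)$.

Since $q$ never decreases, $m_q\ge-2\delta$. The two conditions now follow from (R1), which also gives $m_q<2$.

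(iv) With $p$ fixed, $m$ increases only when $a$ moves up or $u$ moves down. Both require $m\le o(1)$. For the lower bound, go back to the last upward step of $u$ in the stretch, which left $m\ge-s_4$, or else to the start of the stretch.
\end{proof}

\begin{lem}\label{lem:phase}
For small $\delta$, a phase starting in $2\mathcal T$ stays in $\mathcal B$ and ends in $\mathcal T$.
\end{lem}

\begin{proof}
We follow the phase up to its first exit from $\mathcal B$. The estimates below and in the preceding proof keep it strictly inside $\mathcal B$, so there is no exit. Items (i)--(iv) refer to Lemma~\ref{lem:basic}. Initially $G=2T+\gamma$ and $F=\varphi$ with $|\gamma|,|\varphi|<\frac1{50}$, and $a,b=-2+o(1)$.

\emph{Stage 1: until $a$ first reaches $-\frac32$.} By (i), $b$ is fixed. Since $F<3T+1$, so is $q$. By (iv), $m\ge-o(1)$. The quantity $G+\frac14(a+2)$ changes only when $p$ moves, and then drops by $h$. It stays above $T'-h-o(1)$ by (iii), and it is at most $T'+o(1)$ when $a$ first moves. Its final value $G_0$ therefore satisfies $|G_0-T|\le h/2+o(1)$. The variable $p$ has advanced by $2T+\gamma-G_0+o(1)$, and the stage ends with $m=o(1)$.

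\emph{Stage 2: until $b$ or $\bar b$ is about to move.} We first argue up to the next step of $p$. By (iv), $m\le o(1)$, so $q$ moves only when $F>\Theta-o(1)$. Also $F+2m\le\Theta+o(1)$ throughout, because only steps of $u$ and $a$ raise this quantity and (i) applies to them.

Given a time $t$, let $t'\le t$ be the time just after the last upward step of $u$ in this stage, or the start of the stage if there is none. Then $m(t')\ge-o(1)$, and hence $F(t')\le\Theta+o(1)$. If $q$ moves between $t'$ and $t$, then $F(t)\ge\Theta-o(1)$ by (ii). Otherwise $F(t)\ge F(t')-o(1)$, again by (ii). Since $m-F+u$ is constant, in both cases
\[m(t)\ge m(t')+F(t)-F(t')\ge-o(1).\]
As $G\le G_0-\frac18+o(1)$, item (iii) shows that $p$ does not move in this stage.

At the end $a=-1+o(1)$, which remains true for the rest of the phase. Had $q$ not moved, $F$ would now be $\Theta+\tau+o(1)$, where
\[\tau=\tfrac18+\varphi-2\gamma+2(G_0-T)\in(0.06,\,0.19).\]
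So $q$ has advanced by $\tau+o(1)$, and the stage ends with
\begin{equation}\label{eq:st2}
F=\Theta+o(1),\qquad G=T'-\zeta,\qquad \zeta=\tfrac14+2\tau+T'-G_0+o(1)\in(\tfrac13,\tfrac23).
\end{equation}
From now on $G\le T'+o(1)$, because only steps of $a$ and $b$ raise $G$ and (i) applies to them.

\emph{Stage 3: through the next step of $p$.} Before that step $m\le o(1)$, so $q$ moves only when $F>\Theta-o(1)$. By (ii) and \eqref{eq:st2}, it advances by $o(1)$. Thus $m=o(1)$, and
\[F+2G=-4p-5q+(A-\tfrac12)a\]
changes by $o(1)$. The force $G$ grows at rate $T$ with $b$, and $b$ must approach $-1$ before the phase ends. Hence $p$ does move, and it does so at $G=T'+o(1)$. Just afterwards, up to $o(1)$,
\[G=T'-h,\qquad F=\Theta-2\zeta-2h,\qquad m=1 .\]

\emph{Stage 4: until $p$ is about to move again.} Let $y$ be the advance of $q$ in this stage, and put
\[y_*=(2-2\zeta-2h)/3\in(0.2,\,0.45).\]
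The partner $u$ moves down only when $m<0$. While $y\le\frac12$, it therefore cannot fall below its value at the start of the stage, so $m\le1-y+o(1)$. Together with (ii), this gives
\begin{equation}\label{eq:sample}
F+2m\le\Theta+3(y_*-y)+o(1).
\end{equation}
By (iii), $y\le y_*+o(1)$ throughout the stage.

Until $u$ or a later variable moves, \eqref{eq:sample} is an equality and $m>\frac12$. So $p$ cannot move, and the phase cannot end, before that happens. When it happens, (i) gives $y\ge y_*-o(1)$. From then on $y=y_*+o(1)$, $m\ge-o(1)$, and
\begin{equation}\label{eq:st4}
F+2G\le\Theta+2T'-2-2y_*+o(1).
\end{equation}
As in Stage 3, $p$ must move again.

\emph{Stage 5: the rest of the phase.} As long as $q$ stays fixed, \eqref{eq:st4} and $m\ge-o(1)$ persist. Before each step of $p$ we have $G>T'+2Tm$, and hence $F+2m\le\Theta-2-2y_*+o(1)$. After the step, $F+2m\le\Theta-2y_*+o(1)$ and $m\ge1-o(1)$. By (ii) and (iv), $F+2m$ exceeds this value by at most $o(1)$ before the following step of $p$. So $q$ never moves again.

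After the last step of $p$ we have $G\ge T'-h-o(1)$. The phase thus ends with $|G-T|\le h/2+o(1)$. Since the end of Stage 2, the quantity $F-2G=3q+(A+\frac12)a-4Tb$ has changed by $3y_*-4T+o(1)$. By \eqref{eq:st2}, its final value is
\[\Theta-2T'+2\zeta+3y_*-4T+o(1)=-2T'-2h+o(1).\]
The dependence on $\zeta$ has cancelled, and $|F|\le4h+o(1)<\frac1{100}$. The remaining conditions defining $\mathcal T$ follow from (i), (ii) and (R3).
\end{proof}

The next lemma enlarges the basin. Let $w^\circ$ be the point with $G=T-\frac1{200}$, $F=0$, $a=b=-1+\frac12\sqrt\delta$, and all mismatches zero.

\begin{lem}\label{lem:warm}
For small $\delta$, a phase starting at $w$ with $|w_j-w_j^\circ|\le\rho s_j$ for all $j$ stays in a fixed bounded set and ends in $\mathcal T$.
\end{lem}

\begin{proof}
The initial mismatches are at most $\rho+o(1)$ in absolute value. Suppose that each of $p,q,a,b$ has so far stayed within $\rho+2$ of its own steps from its initial value. Then $|G-T+\frac1{200}|$ and $|F|$ are below $10^{-3}$, $|m|<T$, and $a,b=-1+\frac12\sqrt\delta+O(\delta)$. By \eqref{eq:slopes}, each of these four variables can move up only if its mismatch is below $-\delta$, and down only if it is above $\delta$.

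The motion of $q$ and $a$ changes $m$ by $O(\delta^2)$, and partners overshoot by at most $\delta^2$. So a variable that is at its running maximum and has advanced by $\rho+1$ steps has mismatch at least $-O(\delta^2)$, and cannot advance further. The same holds downwards. The supposition is therefore never violated, and (R3) completes the proof.
\end{proof}

\subsection{Main result}

\begin{theorem}[Compass search, nondegenerate saddle]\label{thm:compass}
Let $n=8$ and $c>0$, let $\rho$ be a positive integer, and fix any ordering of $D_+$. There is a nonsingular symmetric matrix $H$ with one negative eigenvalue that traps compass search, under both the first-success and the best-success rule, from a cube of side $\rho$.
\end{theorem}

\begin{proof}
Number the coordinates by their first appearance in the ordering, and orient them so that $e_j$ precedes $-e_j$. Put $\nu=\delta s_8/2$ and $Q_H(z)=\frac c\nu Q(Sz)$. For $f=Q_H$, the direction $\pm e_j$ is successful exactly when $s_j\psi_j^\pm\ge\nu$.

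By Lemma~\ref{lem:pert}, choose $\eta$ and $\Lambda$ so that, on the bounded sets of Lemmas~\ref{lem:phase} and \ref{lem:warm}, the decrease of $f$ multiplied by $\nu/(c\alpha^2)$ differs from $s_j\psi_j^\pm$ by less than $\nu$. This gives (R1) and (R3).

For (R2), suppose that variable $j$ moves and $i<j$. Under the first-success rule $e_i$ has just failed, so $\psi_i^+<\delta$. Under the best-success rule $s_i\psi_i^+\le s_j\psi_j^\pm+2\nu$. All slopes are $O(1/\delta)$ on $\mathcal B$ and $s_j\le\delta^2s_i$, so again $\psi_i^+\le O(\delta)$.

Let $U$ be the cube of side $\rho$ centered at $\frac12S^{-1}w^\circ$. The first phase ends in $\mathcal T$ by Lemma~\ref{lem:warm}, and all later phases do so by Lemma~\ref{lem:phase}. Hence $z$ is bounded and the run converges to $x_*$.
\end{proof}

Given $\alpha_0$, we can choose $\rho$ and $x_*$ so that $x_*+\alpha_0U$ contains any prescribed bounded set. So for every distribution of starting points there is a quadratic on which compass search, with either rule, converges to a nondegenerate saddle with probability as close to one as desired.

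\section{Saddles that are avoided}\label{sec:avoid}

In this section $f\in C^2$ is bounded below and has a Lipschitz gradient. If $x_k$ converges to a nondegenerate critical point $x_*$, then \eqref{eq:grad} and the sufficient decrease condition give
\begin{equation}\label{eq:local}
\|x_k-x_*\|=O(\alpha_k),\qquad l_k\le\frac{f(x_{k-1})-f(x_k)}{c\alpha_k^2}=O(1).
\end{equation}

\begin{theorem}[Avoidance]\label{thm:avoid}
Let $x_*$ be a nondegenerate saddle with Hessian $H$. Assume that $n\le2$, or that all off-diagonal entries of $H$ are negative after reversing some coordinate axes. Then compass search with the first-success or best-success rule converges to $x_*$ only from a null set of starting points.
\end{theorem}

\begin{proof}
Assume first that the off-diagonal entries are negative. By the Perron--Frobenius theorem, the smallest eigenvalue of $H$ has a positive eigenvector. Hence there are a ball $N$ around $x_*$ and a nonempty open cone $\mathcal C$ of positive vectors such that, on $N$, the off-diagonal entries of $\nabla^2f$ and all entries of $(\nabla^2f)v$, $v\in\mathcal C$, are negative.

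Fix $k$. Let $Z$ be the set of points from which some run with initial stepsize $\alpha_k$ converges to $x_*$ with all its poll points in $N$. By \eqref{eq:local} and $x_k\in x_0+\alpha_k\Z^n$, it suffices to show that $Z$ is null.

Suppose that $x,x+v\in Z$ with $v\in\mathcal C$. Write the positions of the two runs in a common phase as $x+\alpha m$ and $x+v+\alpha m'$, where $m,m'\in\Z^n$. Let $\Delta(d)$ and $\Delta'(d)$ be the decreases that $d$ offers to them. We claim that their steps can be interleaved so that $m\le m'$ always holds.

Call a step \emph{blocked} if it would violate this inequality. A blocked step of the lower run is some $e_i$ with $m_i=m_i'$. The $i$th entry of $(\nabla^2f)(v+\alpha(m'-m))$ is then negative on $N$, so $\Delta'(e_i)>\Delta(e_i)$. Likewise, a blocked step of the upper run is some $-e_j$ with $\Delta(-e_j)>\Delta'(-e_j)$. Thus, if one run is blocked, the other has not finished the phase.

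They cannot both be blocked. Under the best-success rule we would have
\[\Delta'(e_i)>\Delta(e_i)\ge\Delta(-e_j)>\Delta'(-e_j)\ge\Delta'(e_i).\]
Under the first-success rule both directions would be successful for both runs, and each would precede the other. This proves the claim. The runs therefore differ by at least $v$ at the end of every phase, and cannot have the same limit.

So no two points of $Z$ differ by an element of $\mathcal C$. Such a set lies in a Lipschitz graph over a hyperplane, and is null.

The only remaining case is $n\le2$ with $H$ diagonal, say $H_{11}<0$. By \eqref{eq:local}, in a late phase the decreases offered by $\pm e_1$ agree with those of the quadratic model up to $o(\alpha_k^2)$. After a step $d=\pm e_1$, the model decrease for $d$ grows by $|H_{11}|\alpha_k^2$, and the other coordinate does not affect it. Then $d$ stays successful and $-d$ stays unsuccessful, so the phase could not end. Hence the first coordinate is eventually constant. This forces $(x_0-x_*)_1\in\bigcup_k\alpha_k\Z$, which defines a null set.
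\end{proof}

For general $H$ and $D$, the familiar remedy of random perturbation \cite{Pemantle} works if it is used as a search step, the ingredient that \cite{KR} omits because it does not affect complexity. After phase $k$, evaluate $f$ at $x_k+\alpha_kg_k$ with independent $g_k\sim N(0,I)$, and continue from there if the value is lower. This costs one evaluation per phase and preserves \eqref{eq:grad}.

If $x_k$ converged to a nondegenerate saddle $x_*$, then $\|x_k-x_*\|=O(\alpha_k)$. Each late trial would thus fall below $f(x_*)$ with conditional probability bounded away from zero. By the conditional Borel--Cantelli lemma and the monotonicity of the method, such convergence has probability zero.

\section{Conclusion}\label{sec:concl}

The first-order guarantee of SDS holds for every polling rule, but no polling rule turns it into almost sure saddle avoidance. A nondegenerate saddle can attract all runs from an open set, and compass search fails in the same way for strict saddles. With the two standard rules, compass search is also attracted to nondegenerate saddles in dimension eight, though not in the plane.

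Our examples are ill-conditioned and have $c$ much smaller than $L$, so they do not cover the choice $c=L/2$. We also leave open the least dimension in which compass search can be trapped, and whether a nondegenerate saddle can trap it under every polling rule.

\end{document}
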